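# Static Retrofit Controllers and Order Bounds for Generic Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-rectifying retrofit controllers contain a partial model of their subsystem, so their order grows with its state dimension. This note asks how much of that order is avoidable. The subsystem is generic, stable and strictly proper, with $n$ states, $p$ sensors, $q$ actuators, and $m$ inflowing and $l$ outflowing interaction signals. For $p+q\le n$, nonzero static retrofit controllers exist if $pq>n(m+l)-ml$ and do not exist if $pq<n(m+l)-ml$. None of them is rectifying. Under a similar condition that also counts the disturbance and evaluation ports, a static retrofit controller scales the response to a local disturbance of relative degree at least two by any prescribed factor, with finitely many exceptions, in every admissible environment. Finally, we bound the order of every linear time-invariant retrofit controller from below. The bound is tight up to an absolute constant in an explicit range of dimensions.

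**Index Terms:** Controller order, exact model matching, network systems, retrofit control, static output feedback.

## I. Introduction

This note concerns the size of *retrofit controllers* [2], [3]. Such a controller is designed from the model of one subsystem, and it keeps the network stable for every environment with which the network was stable beforehand. Several designers can therefore upgrade their subsystems independently.

Retrofit controllers are characterized by a constraint on the Youla parameter [3]. Sasahara, Ishizaki and Imura [1] showed that every controller in the *output-rectifying* subclass factors through a rectifier built by system inversion. For a generic subsystem this rectifier has order $n-m$. They left the synthesis of general retrofit controllers as future work. Low-dimensional retrofit controllers were obtained by model reduction in [4], but those controllers switch in time and read the input of a preexisting controller. We know of no earlier order bound that applies to all time-invariant retrofit controllers.

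We show that a retrofit controller may need no dynamics at all. For generic subsystems we prove the following, where $r=m+l$ and $N=nr-ml$.

1. When $p+q\le n$, the threshold for nonzero static retrofit controllers is $pq=N$ (Theorem 1). With scalar interaction, about $\sqrt{2n}$ sensors and as many actuators suffice. In contrast, even $n$ sensors admit no nonzero static output-rectifying controller.
2. When $r<p,q\le n$ and $(p-r)(q-r)\ge nr$, real static output feedback assigns a generic interaction transfer matrix of order $n$ with the given first Markov parameter (Proposition 3). Applied with the disturbance and evaluation ports included, this gives arbitrary attenuation of disturbances of relative degree at least two (Theorem 2).
3. In the range of dimensions stated in Theorem 4, which has $q\le p$, rank $\rho$ requires order $\Theta(n\min\{\rho,r\}/p)$. Output-rectifying controllers require $\Theta(n\rho/p)$.

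The closest earlier results concern pole placement. Wang proved that $pq>n$ suffices for generic real pole placement [5], [6], and $pq\ge n$ is necessary by a parameter count [7]. Those results assign a characteristic polynomial, whereas retrofit control prescribes a whole transfer matrix. We borrow from them the ideas of counting parameters and of working near a degenerate high-gain limit. We also use the vector bundles of Martin and Hermann [8], minimal bases [9], and functional observers [10]. Proving maximal rank by an incidence count is a standard technique; see, e.g., [11].

Sec. II reviews the framework. Secs. III and IV treat the existence and the performance of static controllers, and Sec. V treats dynamic controllers. Secs. VI and VII give examples and conclusions.

*Notation:* The *order* of a transfer matrix is its McMillan degree, and its *rank* is taken over the rational functions. A list of integers is *balanced* if any two differ by at most one. A controllable or observable pair is balanced if its controllability or observability indices are. Standard facts on linear systems can be found in [12].

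## II. Brief Review and Preliminaries

### A. Retrofit Controllers

As in [1], the subsystem is
$$
G:\quad \dot x=Ax+Lv+Bu,\qquad w=\Gamma x,\qquad y=Cx, \tag{1}
$$
where $x,v,w,u,y$ have dimensions $n,m,l,q,p$. We keep the symbols
$$
r:=m+l,\qquad N:=nr-ml .
$$

**Assumption 1.** The matrix $A$ is Hurwitz, $L$ is injective, $\Gamma$ is surjective, and $1\le m,l,p,q\le n$.

The matrices $L$ and $\Gamma$ are fixed but otherwise arbitrary. A statement holds for a *generic subsystem* if it holds for all real $(A,B,C)$ with $A$ Hurwitz outside a proper algebraic subset. Generically, $B$ and $C$ have full rank, and $(A,L)$ and $(\Gamma,A)$ are balanced.

An environment $v=\overline Gw$ is *admissible* if its interconnection with $G$ is internally stable. A proper real rational controller $u=Ky$ is a *retrofit controller* if the whole loop is internally stable for every admissible environment. Let $Q:=(I-KG_{yu})^{-1}K$, and let $M_{wv}:=G_{wv}+G_{wu}QG_{yv}$ be the closed-loop map from $v$ to $w$.

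**Proposition 1** ([3, Theorem 1]). For stable $G$, the controller $K$ is a retrofit controller if and only if $Q$ is stable and $M_{wv}=G_{wv}$.

A retrofit controller is *output-rectifying* if $KG_{yv}=0$, and *input-rectifying* if $G_{wu}K=0$.

### B. Order of Output-Rectifying Retrofit Controllers

Let $m<p$, and split $y$ into its first $m$ entries $\overline{\rm y}$ and the rest ${\rm y}$. If the first $m$ rows of $CL$ are independent, there are state coordinates $(\overline{\rm y},\zeta)$ in which
$$
\dot\zeta=A_\zeta\zeta+L_\zeta\overline{\rm y}+B_\zeta u,\qquad {\rm y}=C_\zeta\zeta+D_\zeta\overline{\rm y}. \tag{2}
$$
This is the normal form used in [1]. Call $(A,L,C)$ *regular* if (2) exists and $(A_\zeta,L_\zeta,C_\zeta)$ is minimal with balanced observability indices
$$
\eta_1\le\dots\le\eta_{p-m},\qquad \textstyle\sum_i\eta_i=n-m .
$$
Regularity implies that $(A,L)$ is controllable. It is a nonempty Zariski-open condition on $(A,C)$, because $(A_\zeta,L_\zeta,C_\zeta)$ can take any value.

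Take a row-reduced left coprime factorization $\hat D^{-1}\hat N$ of the map from $\overline{\rm y}$ to ${\rm y}$ in (2). Then $[-\hat N\ \ \hat D]$ is a minimal basis of the left kernel of $G_{yv}$, with row degrees $\eta_i$. Our benchmark is a direct consequence of [9].

**Proposition 2.** Let Assumption 1 hold, let $(A,L,C)$ be regular, and let $1\le\rho\le\min\{p-m,q\}$. The least order of an output-rectifying retrofit controller of rank $\rho$ is $\eta_1+\dots+\eta_\rho$.

*Proof.* Let $K$ be such a controller, of order $k$, and select $\rho$ independent rows. Their maximal minors, multiplied by the pole polynomial of $K$, are polynomials of degree at most $k$. Hence a minimal basis of the row space of $K$ has total degree at most $k$. This basis consists of $\rho$ independent vectors in the left kernel of $G_{yv}$, so $k\ge\eta_1+\dots+\eta_\rho$.

Conversely, divide the first $\rho$ rows of the minimal basis by Hurwitz polynomials of degrees $\eta_i$ and append zero rows. A small multiple of the result has stable $Q$. □

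Since $p\le n$ gives $\eta_1\ge1$, no nonzero static controller is output-rectifying for a generic subsystem. When $p\le m$, the left kernel is generically zero, and the same conclusion holds. Transposition gives the statement for input-rectifying controllers.

### C. Polynomial Description

Every vector bundle on the complex projective line $\mathbb P^1$ is a direct sum $\bigoplus\mathcal O(a_i)$. The sections of $\mathcal O(a)$ are the polynomials of degree at most $a$. If all $a_i\ge-1$, then $H^1$ vanishes, and the space of sections $H^0$ has dimension equal to the degree plus the rank.

Let $(A,L)$ have controllability indices $\kappa_1,\dots,\kappa_m$. The controller form gives $(sI-A)^{-1}L=P(s)D(s)^{-1}$, where $c\mapsto cP(s)$ identifies the constant row vectors with $H^0(\mathcal E)$ for $\mathcal E:=\bigoplus\mathcal O(\kappa_i-1)$.

Dually, let $(\Gamma,A')$ be observable, with $n'$ states and indices $\tilde\kappa_1,\dots,\tilde\kappa_l$. Then $\Gamma(sI-A')^{-1}=\tilde D^{-1}\tilde P$, and $b\mapsto\tilde Pb$ identifies the constant column vectors with $H^0(\mathcal F)$ for $\mathcal F:=\bigoplus\mathcal O(\tilde\kappa_j-1)$. For $n'\times n$ matrices define
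$$
\Phi(Z):=\tilde PZP,\qquad \mathcal X:=\{X: XL=0,\ \Gamma X=0\}.
$$

**Lemma 1.**

(a) The map $X\mapsto XA-A'X$ is a bijection from $\mathcal X$ onto $\ker\Phi$. If $n'=n$, both spaces have dimension $n^2-N$.

(b) If $(A,L,C)$ is regular and $\max_i\eta_i\le\min_j\tilde\kappa_j$, then every $n'\times n$ matrix equals $XA-A'X+HC$ for some $X\in\mathcal X$ and some $H$.

*Proof.* (a) The map $\Phi$ is the multiplication $H^0(\mathcal F)\otimes H^0(\mathcal E)\to H^0(\mathcal F\otimes\mathcal E)$. It is onto, and its target has dimension $\sum_{i,j}(\kappa_i+\tilde\kappa_j-1)=nl+n'm-ml$. Hence $\dim\ker\Phi=(n-m)(n'-l)=\dim\mathcal X$. The identity $XA-A'X=(sI-A')X-X(sI-A)$ shows that $\mathcal X$ is mapped into $\ker\Phi$. Controllability of $(A,L)$ makes this map injective.

(b) The rows of $CP$ define a map $\mathcal O^p\to\mathcal E$ with kernel $\bigoplus\mathcal O(-\eta_i)$. Its image has rank $m$ and degree $n-m$, so it equals $\mathcal E$. Tensor with $\mathcal F$. The hypothesis gives $H^1(\mathcal F(-\eta_i))=0$, so $H\mapsto\Phi(HC)$ is onto. Now apply (a). □

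## III. Existence of Static Retrofit Controllers

### A. Basic Idea: Feedback as a Change of Coordinates

In this section $A'=A$. Consider the group
$$
\mathcal T:=\{T\ \text{invertible}: TL=L,\ \Gamma T=\Gamma\}.
$$
Let $(A,L,\Gamma)$ be minimal and $K$ static. By uniqueness of minimal realizations, $M_{wv}=G_{wv}$ holds if and only if
$$
A+BKC=TAT^{-1}\quad\text{for some }T\in\mathcal T. \tag{3}
$$
Stability of $Q$ is then automatic. Thus a static retrofit controller performs a change of coordinates that the environment cannot see.

The orbit of $A$ under $\mathcal T$ has codimension $N$, which suggests the threshold $pq=N$. This count alone is not a proof, because $K=0$ always solves (3) and the equations may be dependent along gains of low rank. We therefore treat each rank separately.

### B. Dimension Count for Each Rank

**Lemma 2.** Let $(A,L)$ and $(\Gamma,A)$ be balanced, and let $\rho\ge1$. The pairs $(U,V)\in\mathbb C^{n\times\rho}\times\mathbb C^{\rho\times n}$ with $\Phi(UV)=0$ form a set of codimension at least
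$$
c_\rho:=\min\{N,\ \rho(n-\rho)+1\}.
$$

*Proof.* Such a pair is a sequence of maps $\mathcal E^*\xrightarrow{V}\mathcal O^\rho\xrightarrow{U}\mathcal F$ with zero composition. Let $\mathcal S_1$ be the smallest subbundle containing the image of $V$, and let $\mathcal S_2\supseteq\mathcal S_1$ be the kernel of $U$. Denote the ranks of $\mathcal S_1$, $\mathcal S_2/\mathcal S_1$, $\mathcal O^\rho/\mathcal S_2$ by $\alpha,\gamma,\beta$, and put $\delta_i:=-\deg\mathcal S_i\ge0$. Set
$$
a:=m-\alpha,\quad b:=l-\beta,\quad \kappa:=\lfloor n/m\rfloor,\quad \tilde\kappa:=\lfloor n/l\rfloor .
$$
The induced sheaf maps $\mathcal S_1^*\to\mathcal E$ and $\mathcal O^\rho/\mathcal S_2\to\mathcal F$ are injective, so $a,b\ge0$. Taking their exterior powers of degrees $\alpha$ and $\beta$ gives
$$
\delta_1\le n-\alpha-a\kappa,\qquad \delta_2\le n-\beta-b\tilde\kappa . \tag{4}
$$
There are thus finitely many types $(\alpha,\beta,\delta_1,\delta_2)$. We fix one.

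The flag $\mathcal S_1\subseteq\mathcal S_2$ is a morphism $f$ from $\mathbb P^1$ to a flag variety $Y$ of dimension $\varphi:=\alpha\beta+\gamma(\alpha+\beta)$. The space of morphisms has dimension at most $\dim H^0(f^*T_Y)$ at $f$ [13, Sec. II.1]. The bundle $f^*T_Y$ is globally generated. Its graded pieces are the three bundles of homomorphisms from an earlier to a later member of the list $\mathcal S_1$, $\mathcal S_2/\mathcal S_1$, $\mathcal O^\rho/\mathcal S_2$. Adding their degrees, we obtain
$$
\dim H^0(f^*T_Y)=\varphi+\delta_1(\alpha+\gamma)+\delta_2(\beta+\gamma).
$$

Next fix the flag. Since $\mathcal S_1^*$ injects into the balanced bundle $\mathcal E$, every summand of $\mathcal E\otimes\mathcal S_1$ has degree at least $-1$. Hence $V$ lies in a space of dimension $\alpha n-m\delta_1$. Likewise, $U$ lies in a space of dimension $\beta n-l\delta_2$. Subtracting these three dimensions from $2n\rho$, we find that the type has codimension at least
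$$
c:=n(\rho+\gamma)-\varphi-\delta_1(\gamma-a)-\delta_2(\gamma-b).
$$

Put $t:=\rho-r=\gamma-a-b$. If $t\le0$, the positive parts of $\gamma-a$ and $\gamma-b$ sum to at most $\gamma$. Since $0\le\delta_i\le n$ and $\varphi<\rho^2$, we get $c\ge n\rho-\varphi>\rho(n-\rho)$.

If $t>0$, then $\gamma-a=t+b$ and $\gamma-b=t+a$ are positive. Substituting (4) and dropping the term $ab(\kappa+\tilde\kappa)\ge0$ gives
$$
c\ge nr-\alpha\beta+a(\kappa t-\alpha)+b(\tilde\kappa t-\beta). \tag{5}
$$
When $\kappa t\ge\alpha$ and $\tilde\kappa t\ge\beta$, this yields $c\ge N$. Otherwise we may assume by symmetry that $\kappa t<\alpha$. Then (5) and $n<m(\kappa+1)$ give
$$
n\rho-c<m(\kappa+1)t+ml+m(\alpha-\kappa t)+l^2\le mt+m^2+ml+l^2\le\rho^2 .
$$
Hence $c\ge c_\rho$ in every case. □

### C. The Threshold

**Theorem 1.** Let Assumption 1 hold and let $p+q\le n$. For a generic subsystem, the set of static retrofit controllers

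- equals $\{0\}$ if $pq<N$;
- is finite if $pq=N$;
- is a real algebraic set of dimension $pq-N$ if $pq>N$.

*Proof.* We first work over $\mathbb C$. Fix $A$ as in Lemma 2 and $1\le\rho\le\min\{p,q\}$. Let $\mathcal L_\rho$ be the set of rank-$\rho$ matrices in $\ker\Phi$. A factorization $Z=UV$ of such a matrix is unique up to $GL_\rho$, so
$$
\dim\mathcal L_\rho\le\rho(2n-\rho)-c_\rho .
$$

Let $\mathcal N_\rho$ be the set of rank-$\rho$ matrices $Z=TAT^{-1}-A$ with $T\in\mathcal T$. With $X:=T-I\in\mathcal X$ we have $ZT=XA-AX\in\mathcal L_\rho$. By Lemma 1(a), $ZT$ determines $X$, and hence $Z$. Thus $\dim\mathcal N_\rho\le\dim\mathcal L_\rho$.

Given $Z$ of rank $\rho$ and full-rank $B,C$, the equation $BKC=Z$ is solvable exactly when $\operatorname{im}Z\subseteq\operatorname{im}B$ and $\ker C\subseteq\ker Z$. These conditions on $(B,C)$ have codimension $\rho(n-q)+\rho(n-p)$, and the solution $K$ is unique. Therefore the triples $(B,C,K)$ with $BKC\in\mathcal L_\rho\cup\mathcal N_\rho$ form a set of dimension at most
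$$
n(p+q)+\rho(p+q-\rho)-c_\rho .
$$
The number $\rho(p+q-\rho)$ is at most $pq$ and at most $\rho(n-\rho)$. Now let $A$ vary and apply the fiber dimension theorem. For generic $(A,B,C)$, the nonzero solutions of (3) and the nonzero solutions of $\Phi(BKC)=0$ both form sets of dimension at most $\max\{pq-N,-1\}$, where $-1$ means empty. A proper complex algebraic set meets the real space in a proper real algebraic set. This proves the first two claims and the upper bound in the third.

Let $pq>N$ and work over $\mathbb R$. The linear map $K\mapsto\Phi(BKC)$ has a kernel of dimension at most $pq-N$, so it is onto. By Lemma 1(a), the map
$$
(K,X)\mapsto(A+BKC)(I+X)-(I+X)A,\qquad X\in\mathcal X,
$$
has a surjective derivative at the origin. Near the origin its zero set is a manifold of dimension $pq-N$. Every point of this manifold solves (3), and $K$ determines $X$ by controllability. □

## IV. Performance of Static Retrofit Controllers

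The gains found in the last proof are small. Strong attenuation requires a global solvability result over the real numbers.

### A. Exact Model Matching

The idea is to let a part of the plant act as a dynamic controller for the rest. In this subsection all matrices are real and stability is not assumed.

**Proposition 3.** Let $L$ be injective and $\Gamma$ surjective. Suppose that $r<p,q\le n$ and
$$
(p-r)(q-r)\ge nr. \tag{6}
$$
There is a polynomial $\pi$ with $\pi(A,B,C,A)\not\equiv0$ such that, whenever $\pi(A,B,C,A')\ne0$,
$$
A+BKC=TA'T^{-1}\quad\text{for some }K\text{ and }T\in\mathcal T. \tag{7}
$$

*Proof.* Let $\mathcal M$ be the set of tuples $(A,B,C,A')$ satisfying (7). Steps 1–3 show that $\mathcal M$ is dense. For this purpose we may perturb a given tuple by arbitrarily small amounts. We may also apply the maps
$$
(A,B,C,A')\mapsto(A+BKC,\,B,\,C,\,TA'T^{-1}),\qquad T\in\mathcal T, \tag{8}
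$$
which preserve $\mathcal M$ and its closure.

*Step 1: splitting the plant.* For generic $(A,B)$, the matrix $\Gamma B$ is surjective, so a state feedback makes $\ker\Gamma$ invariant. The system on $\ker\Gamma$ with input space $\operatorname{im}B\cap\ker\Gamma$ has $n-l$ states and $q-l$ inputs. It is generically balanced, as in the transpose of (2). A further feedback puts it in Brunovský form.

Condition (6) and $p\le n$ imply $q-l>r$. Let $\mathcal V\subseteq\ker\Gamma$ be the span of the $r$ shortest chains. Its dimension $h$ satisfies
$$
r\le h\le \frac{r(n-l)}{q-l}\le p-r .
$$
Since $h+m\le n-l$, we can arrange $\mathcal V\cap\operatorname{im}L=0$ by applying to $(A,B)$ a similarity close to $I$ that preserves $\ker\Gamma$. We also perturb $C$ so that it has full rank and is injective on $\mathcal V$. Any state feedback then agrees on $\mathcal V$ with an output feedback.

Choose a complement $\mathcal Y\supseteq\operatorname{im}L$ of $\mathcal V$. After applying (8), we have in the coordinates $\mathcal V\oplus\mathcal Y$
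$$
A=\begin{bmatrix}J&A_{12}\\0&A_2\end{bmatrix},\qquad L=\begin{bmatrix}0\\L_2\end{bmatrix},\qquad \Gamma=[\,0\ \ \Gamma_2\,].
$$
Moreover, $\operatorname{im}B$ contains the columns of $\operatorname{col}(B_1,0)$, where $(J,B_1)$ is balanced with $r$ inputs. Since $p-h\ge r$, the row space of $C$ contains $r$ independent rows $[\,0\ \ C_2\,]$. The blocks $A_2$ and $C_2$ can be perturbed freely without affecting these properties.

*Step 2: embedding the remaining plant in the target.* We claim that for generic $(A_2,C_2,A')$ there are an injective $S$ and a matrix $H$ with
$$
A'S-SA_2=HC_2,\qquad SL_2=L,\qquad \Gamma S=\Gamma_2 . \tag{9}
$$
Write $S=S_0+X$ with $S_0:=\operatorname{col}(0,I)$. Then (9) becomes
$$
XA_2-A'X+HC_2=A'S_0-S_0A_2,\qquad XL_2=0,\qquad \Gamma X=0. \tag{10}
$$
Let $\Omega$ be the Zariski-open set on which $(A_2,L_2,C_2)$ is regular and $(\Gamma,A')$ is balanced. Since $h\ge l$, we have $\lceil(n-h-m)/l\rceil\le\lfloor n/l\rfloor$. By Lemma 1(b), the linear operator in (10) is onto throughout $\Omega$. Its minimum-norm solution is therefore a rational function of the data, without poles on $\Omega$.

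This solution gives the injective matrix $S=S_0$ whenever $A'S_0=S_0A_2$. It thus suffices to show that $\Omega$ meets the linear space of data satisfying this equation.

Regularity holds on a nonempty Zariski-open subset of that space, because $(A_2,C_2)$ is unrestricted there. For the other condition, choose a basis $\phi_1,\dots,\phi_n$ of row vectors whose first $l$ members are the rows of $\Gamma$ and whose last $h$ members vanish on $\mathcal Y$. Define $A'$ by $\phi_iA'=\phi_{i+l}$, with $\phi_j=0$ for $j>n$. Then $(\Gamma,A')$ is balanced and $A'\mathcal Y\subseteq\mathcal Y$, so we can take $A_2=A'|_{\mathcal Y}$. Two nonempty Zariski-open subsets of a linear space intersect, which proves the claim.

*Step 3: the high-gain limit.* Since $\Gamma S=\Gamma_2$ is surjective, $S$ can be completed to an invertible $T=[\,S'\ \ S\,]$ with $\Gamma S'=0$. Then $T\in\mathcal T$. Replacing $A'$ by $T^{-1}A'T$ gives
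$$
A'=\begin{bmatrix}A'_{11}&H_1C_2\\A'_{21}&A_2+H_2C_2\end{bmatrix}.
$$
As $h\ge r$, we may perturb $H_1$ so that it has a left inverse $H_1^\dagger$. Then
$$
W^{-1}A'W=\begin{bmatrix}\hat A_{11}&H_1C_2\\ \hat A_{21}&A_2\end{bmatrix},\qquad W:=\begin{bmatrix}I&0\\H_2H_1^\dagger&I\end{bmatrix}.
$$
After a perturbation of $A'_{11}$, the pair $(\hat A_{11},H_1)$ is balanced, so it has the same indices as $(J,B_1)$. Brunovský's theorem provides $\Theta,F_1,F_2$ with
$$
\Theta\hat A_{11}\Theta^{-1}=J+B_1F_1,\qquad \Theta H_1=B_1F_2 .
$$
By Step 1, there are gains $K_g=K_1+gK_2$ such that
$$
A+BK_gC=\begin{bmatrix}J+B_1F_1& \tilde A_{12}+gB_1F_2C_2\\0&A_2\end{bmatrix},
$$
with $\tilde A_{12}$ independent of $g$. For $g>0$ define $T_g:=\operatorname{diag}(g\Theta,I)\in\mathcal T$ and
$$
\Delta_g:=\frac1g\begin{bmatrix}0&0\\ \hat A_{21}\Theta^{-1}&0\end{bmatrix},\qquad
\Delta'_g:=\frac1g\begin{bmatrix}0&\Theta^{-1}\tilde A_{12}\\0&0\end{bmatrix}.
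$$
Comparing blocks shows that
$$
A+\Delta_g+BK_gC=T_g(W^{-1}A'W+\Delta'_g)T_g^{-1}.
$$
Conjugating this identity by $W_g:=T_gWT_g^{-1}$, we see that
$$
\big(W_g(A+\Delta_g)W_g^{-1},\ W_gB,\ CW_g^{-1},\ A'+W\Delta'_gW^{-1}\big)\in\mathcal M .
$$
As $g\to\infty$ we have $W_g\to I$, so these tuples converge to $(A,B,C,A')$. Hence $\mathcal M$ is dense.

*Step 4: the exceptional set.* By the Tarski–Seidenberg theorem, the complement of $\mathcal M$ is semialgebraic. It has empty interior, so its Zariski closure $\mathcal Z$ is a proper algebraic set. This set is invariant under the polynomial automorphisms (8). If $\mathcal Z$ contained every tuple $(A,B,C,A)$, it would contain the dense set $\mathcal M$, which is impossible. Take $\pi$ vanishing on $\mathcal Z$ but not at one such tuple. □

For fixed $(A,B,C)$, the matrices $A'$ satisfying (7) form a set of dimension at most $pq+n^2-N$. Thus $pq\ge nr-ml$ is necessary for generic solvability, and (6) is asymptotically sharp as $p/r$ and $q/r$ grow.

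### B. Attenuation in Every Environment

Add a disturbance term $B_dd$ to (1), and let $z=C_zx$ be an evaluation output. The matrices $B_d$ and $C_z$ are fixed. Put $\bar r:=r+\dim d+\dim z$.

**Assumption 2.** The matrix $[\,L\ \ B_d\,]$ is injective, $\operatorname{col}(\Gamma,C_z)$ is surjective, $\Gamma B_d=0$, and $C_zB_d=0$.

The two equalities cannot be dropped from the next theorem, because no proper controller changes these Markov parameters.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $p,q>\bar r$ and $(p-\bar r)(q-\bar r)\ge n\bar r$. For a generic subsystem and all but finitely many real $\varepsilon$, there is a static retrofit controller with the following property. In every admissible environment, the transfer matrix from $d$ to $(z,w,v)$ equals $\varepsilon$ times its value without the controller.

*Proof.* Let $\Pi$ be a projection onto $\operatorname{im}B_d$ with $\Pi L=0$, and put $T_\varepsilon:=I+(\varepsilon^{-1}-1)\Pi$ for $\varepsilon\neq0$. Then
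$$
T_\varepsilon L=L,\qquad \Gamma T_\varepsilon=\Gamma,\qquad C_zT_\varepsilon=C_z,\qquad T_\varepsilon^{-1}B_d=\varepsilon B_d .
$$
Apply Proposition 3 with $[\,L\ \ B_d\,]$ and $\operatorname{col}(\Gamma,C_z)$ in place of $L$ and $\Gamma$. For a generic subsystem, the rational function $\varepsilon\mapsto\pi(A,B,C,T_\varepsilon AT_\varepsilon^{-1})$ is nonzero at $\varepsilon=1$, so it has finitely many zeros.

For every other $\varepsilon\ne0$ we obtain a gain $K$ such that $A+BKC$ is similar to $A$. The closed-loop map from $(v,d)$ to $(w,z)$ is
$$
\operatorname{col}(\Gamma,C_z)\,(sI-A)^{-1}\,[\,L\ \ \varepsilon B_d\,].
$$
Proposition 1 shows that $K$ is a retrofit controller, and closing $v=\overline Gw$ gives the claim. □

The theorem does not bound $u$ or the states outside $(w,z)$. In fact, the gains must diverge as $\varepsilon\to0$. A finite limit would give a minimal realization of $G_{wv}$ in which the columns of $B_d$ are unobservable.

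## V. Order of Dynamic Retrofit Controllers

### A. Lower Bound

**Theorem 3.** Let Assumption 1 hold. For a generic subsystem, every retrofit controller of order $k$ and rank $\rho$ satisfies
$$
k(p+q)+pq\ \ge\ \tfrac12\min\{\rho,r\}\,(n-k-r). \tag{11}
$$

*Proof.* We may assume $n_0:=n-k-r>0$ and, by transposition, $m\ge l$. Fix $A$ with $(A,L)$ and $(\Gamma,A)$ balanced, and fix $K$ of order $k$ and rank $\rho$. We bound the codimension of the set of $(B,C)$ with $M_{wv}=G_{wv}$. Partition this set according to $\alpha:=\operatorname{rank}KG_{yv}$, which does not depend on $B$.

First vary $C$. Choose $\kappa=\lfloor n/m\rfloor$ distinct real points $s_j$ at which $K$ is finite and has rank $\rho$. By Lagrange interpolation, the linear map $C\mapsto(CP(s_j))_j$ is onto. Each condition $\operatorname{rank}K(s_j)CP(s_j)\le\alpha$ has codimension $(\rho-\alpha)(m-\alpha)$. Hence $C$ lies in a set of codimension at least $\kappa(\rho-\alpha)(m-\alpha)$.

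Now fix such a $C$ and vary $B$. With $\Sigma:=(sI-A-BKC)^{-1}$, the derivative of $M_{wv}=\Gamma\Sigma L$ in the direction $\dot B$ is
$$
\Gamma\Sigma\,\dot B\,(KC\Sigma L).
$$
The matrix $KC\Sigma L=QG_{yv}$ has rank $\alpha$. Select $\alpha$ independent rows, and let only the corresponding columns of $\dot B$ be nonzero. The derivative then vanishes only if each of these columns $b$ satisfies $\Gamma\Sigma b=0$. This means that the closed-loop state $(b,0)$ is unobservable from $w$.

At a solution, the closed loop has $n+k$ states and realizes $G_{wv}$, whose order is $n$. Its unobservable subspace therefore has dimension at most $k$. The derivative has rank at least $\alpha(n-k)$ at every solution, so $B$ lies in a set of at least that codimension.

Since $m\kappa\ge n_0$, the total codimension is at least $n_0\psi$, where
$$
\psi:=\alpha+\frac{(\rho-\alpha)(m-\alpha)}{m}=\rho-\frac{\alpha(\rho-\alpha)}{m}.
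$$
If $\rho\le2m$, the second expression gives $\psi\ge\rho/2$. If $\rho\ge2m$, the first gives $\psi\ge m\ge r/2$.

Proper $q\times p$ transfer matrices of order $k$ are covered by finitely many canonical forms, each with at most $k(p+q)+pq$ parameters. If (11) fails, the subsystems admitting such a controller thus form a semialgebraic set of positive codimension. Only finitely many pairs $(k,\rho)$ have to be excluded. □

### B. Matching Construction

The next construction corrects a static gain by means of $r+1$ actuators. Only these actuators need dynamics.

**Lemma 3.** Let Assumption 1 hold, with $p>m$, $q>r+1$ and $n\ge r^2$. A generic subsystem has a retrofit controller of rank at least $\min\{p,q-r-1\}$ and order at most $(r+1)n/(p-m)$.

*Proof.* Split $B=[\,B_a\ \ B_b\,]$, where $B_a$ has $r+1$ columns. Since $n\ge m^2$, we have $\lceil(n-l)/(m+1)\rceil\le\lfloor n/m\rfloor$. By the transpose of Lemma 1(b), the map $(X,F)\mapsto AX-XA+B_aF$ with $X\in\mathcal X$ is onto. For every sufficiently small $K_b$, the implicit function theorem therefore gives $F$ and $T\in\mathcal T$ with
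$$
A+B_aF+B_bK_bC=TAT^{-1}.
$$
Choose $K_b$ of full rank and set $u_b=K_by$.

It remains to implement $u_a=Fx$. In the coordinates (2), each entry of $Fx$ is a measured term plus a linear functional of $\zeta$. The inputs of (2) and the output $C_\zeta\zeta$ are known to the controller.

We use Luenberger's theorem [10]: one linear functional of the state of an observable system with largest observability index $\eta$ has an observer of order $\eta-1$. This observer has feedthrough only from the outputs, and its error dynamics are autonomous and stable. One observer for each row of $F$ gives total order at most
$$
(r+1)(\eta_{p-m}-1)\le(r+1)n/(p-m).
$$
The closed loop is stable, and $v$ does not excite the errors, so $M_{wv}=G_{wv}$. The rows $K_b$ give the rank bound. □

**Theorem 4.** Let Assumption 1 hold, with $q\le p$, $2r\le p$ and $r^2\le n$. Let $1\le\rho\le q-r-1$, put $\sigma:=\min\{\rho,r\}$, and suppose that $4pq\le n\sigma$. For a generic subsystem, the least order $k^*$ of a retrofit controller of rank at least $\rho$ satisfies
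$$
\frac{n\sigma}{14p}\le k^*\le\frac{3n\sigma}{p}.
$$
Among output-rectifying retrofit controllers, the least order lies between $n\rho/(2p)$ and $2n\rho/p$.

*Proof.* The hypotheses give $p\le n/4$ and $r\le n/8$. Then (11) yields
$$
\tfrac52\,p\,k^*\ge(p+q+\sigma/2)\,k^*\ge\tfrac12\sigma(n-r)-pq\ge\tfrac3{16}\,n\sigma ,
$$
which proves the lower bound. The last claim follows from Proposition 2 and
$$
\rho\lfloor n/p\rfloor\le\eta_1+\dots+\eta_\rho\le\rho n/(p-m).
$$
It also gives the upper bound on $k^*$ when $\rho\le r$. When $\rho>r$, use Lemma 3 with $r+1\le3r/2$ and $p-m\ge p/2$. □

In this range, output rectification has optimal order up to a constant when $\rho\le r$, and it loses a factor proportional to $\rho/r$ at higher rank. The case $q>p$ follows by transposition, with input-rectifying controllers as the benchmark.

## VI. Examples

Consider first a generic subsystem with $n=1000$ and $m=l=1$, so that $N=1999$.

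- For $p=q=20$, rank at least 17 is attainable with order at most 157. An output-rectifying controller needs order 893.
- For $p=q=44$, the only static retrofit controller is zero.
- For $p=q=45$, the static retrofit controllers form a set of dimension 26. Every nonzero output-rectifying controller has order at least 22, and those of maximal rank have order at least 999.
- For $p=q=68$, Theorem 2 applies to scalar $d$ and $z$ satisfying Assumption 2.

Structured subsystems can need far fewer ports, and they show the mechanism (3) explicitly. Consider the chain $\dot x_i=x_{i-1}-2x_i+x_{i+1}$ for $i=1,\dots,n$, with $x_0=x_{n+1}=0$. With $e_i$ the unit vectors, let $L=\Gamma^{\mathsf T}=e_1$ and $B=C^{\mathsf T}=[\,e_1\ \ e_2\,]$. Here $\eta_1=n-1$, so every nonzero output-rectifying controller has order at least $n-1$.

For $\varepsilon\ne0$, however, the matrices
$$
K=\begin{bmatrix}0&\varepsilon-1\\ \varepsilon^{-1}-1&0\end{bmatrix},\qquad T=\operatorname{diag}(1,\varepsilon^{-1}I)
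$$
satisfy (3). This rescaling is known in physics as an imaginary gauge transformation [14]. In every admissible environment, $K$ multiplies the effect on $w$ of disturbances at nodes $2,\dots,n$ by $\varepsilon$. In exchange, the response of those nodes to $v$ is multiplied by $1/\varepsilon$.

## VII. Conclusion

For generic subsystems, the dynamics required by output rectification in [1] are not required by retrofit control itself. When $p+q\le n$, nonzero static retrofit controllers appear as $pq$ passes $n(m+l)-ml$, and under the hypotheses of Theorem 2 they attenuate disturbances arbitrarily. With fewer ports, Theorem 3 limits how far the order can be reduced.

Three questions remain open. We have not decided whether nonzero real gains exist at $pq=N$, the constants in Theorem 4 are not optimized, and we give no upper bound on the gain needed for a prescribed attenuation.
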